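\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\tb}[1]{\boldsymbol{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{The depth of learning operators for the Navier-Stokes equations\\ at large Reynolds number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how deep a ReLU network must be to predict a Navier-Stokes flow from low-dimensional initial data, if its size is to be polynomial in the Reynolds number. For data of $L^2$ norm at most $R$ and times $1/R\ll T\le1/\nu$, we prove in 2D and 3D that relative accuracy $\epsilon$ forces depth $L$ and width $W$ to satisfy $L\log(2W+1)\geq c(RT+\log(1/\epsilon))$. The weights are unrestricted. In 2D we construct networks of polynomial width that attain this depth up to logarithmic factors. The construction also works in 3D for flows with controlled vorticity. Thus an efficient learning operator needs about one layer per turnover time, and in 2D its optimal depth over a viscous time is $\mathrm{Re}^{1+o(1)}$.
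\end{abstract}

\section{Introduction}

Let $\T^d=\mathbb{R}^d/2\pi\mathbb{Z}^d$ with $d=2$ or $3$. We consider the velocity $\tb u$ and pressure $p$ of an unforced fluid of viscosity $\nu>0$:
\begin{align}\label{NS}
\partial_t\tb u+\tb u\cdot\nabla\tb u+\nabla p=\nu\Delta\tb u,\qquad \operatorname{div}\tb u=0,\qquad \tb u|_{t=0}=\tb u_0 .
\end{align}

Wang and Yu \cite{WY} approximate the solution operator of \eqref{NS} by a ReLU network placed between a linear encoder and a linear decoder. Their data lie in an $L^2$ ball of radius $R$. In 3D the data are also \emph{low-dimensional}, that is, spanned by the first $D$ Stokes eigenfunctions. They obtain networks of two kinds. One has depth 2 and unspecified width (their Theorem 2.9). The other has a depth and size that depend on the Lipschitz constant of the solution operator, which they bound by $e^{CR^2}$ in 2D (their Theorem 2.7 and Lemma 3.1). In both cases the size may be exponential in $R$. This suggests a question.
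\begin{quote}
\emph{For low-dimensional data, can the size of the network be polynomial in the Reynolds number? If so, how deep must it be?}
\end{quote}

Networks for \eqref{NS} with algebraic cost in the accuracy have been built by emulating numerical schemes \cite{KLM,Lan}. See also \cite{Sch} for approximation and complexity results on a class of semilinear equations. Lanthaler and Stuart \cite{LS} prove exponential lower bounds, but for worst-case operators of a given smoothness. Advantages of depth are known for specially designed functions \cite{Tel,Dan,KM,Saf} and for iterates of chaotic interval maps \cite{CNPW}. The results closest to our lower bound are those of Yarotsky \cite{Yar} and Safran and Shamir \cite{SS}. They show that $L\log W\gtrsim\log(1/\epsilon)$ as $\epsilon\to0$ for a fixed nonlinear $C^2$ function. This gives no growth at fixed accuracy. We know of no earlier lower bound on the depth in terms of the Reynolds number or the prediction time.

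We show that polynomial size is possible in 2D, and that the depth it requires is the number $RT$ of turnover times, up to logarithms. At every fixed depth, the width must be exponential in $RT$. The lower bounds hold in 2D and 3D, at a fixed relative accuracy, and for data with a fixed number of modes.

For the lower bound we find two parabolic arcs of initial data near a decaying shear flow. The arcs are exponentially close, but their solutions differ by a fixed fraction of $R$ at time $T$. A piecewise affine function needs exponentially many pieces to separate them. Instability alone is not enough here, since a network with large weights can separate two close parallel lines. The main work is to show that the arcs are curved, and to locate them to exponential precision uniformly in $\nu$. We use the continued fractions of Meshalkin and Sinai \cite{MS}, Arnold's energy-enstrophy form \cite{Arn} with the associated splitting (see \cite{LZ}), and the counting of affine pieces from \cite{Tel,Yar,SS}.

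For the upper bound, direct time stepping is too deep: it takes at least $RT$ steps, and each step multiplies numbers with about $RT$ digits. Instead we iterate on the whole time interval, as in waveform relaxation \cite{LRS}, and solve each linear problem by recursive doubling \cite{KS}. We then overlap successive multiplications, so that their precision is paid for only once. This adapts the idea of on-line arithmetic \cite{TE} to Yarotsky's multiplication network.

Section \ref{sec:notation} gives the setting and the main results. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the networks.

\section{Notation, learning setting and main results}\label{sec:notation}

\subsection{Weak solutions}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $c,C$ for positive absolute constants. Let $H$ be the space of mean-zero, divergence-free fields in $L^2(\T^d)$. Let $\tb w_1,\tb w_2,\dots$ be its trigonometric orthonormal basis of Stokes eigenfunctions, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The low-dimensional data are
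\[
H_D=\operatorname{span}\{\tb w_1,\dots,\tb w_D\},\qquad B_{R,D}=\{\tb u_0\in H_D:\|\tb u_0\|\le R\}.
\]
We put $\Psi_T(\tb u_0)=\tb u(T)$, where $\tb u$ is a Leray-Hopf solution of \eqref{NS}, and $\omega=\operatorname{curl}\tb u$. In 3D any selection of solutions may be used. Every selection agrees with the smooth solution when one exists, by weak-strong uniqueness \cite{RRS}.

\begin{remark}
In \cite[Section 3.5.2]{WY} the 3D solution with data in $H_D$ is identified with its $D$-th Galerkin approximation. The nonlinear term does not in general preserve $H_D$, as \eqref{triad} below illustrates. We do not use this identification.
\end{remark}

\subsection{Learning framework}

Let $\sigma(x)=\max\{x,0\}$, acting componentwise. A ReLU network of depth $L$ is a map $\Gamma=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$ with affine $A_i$. Its width is the largest number of neurons in any of its $L-1$ hidden layers. We denote by $\mathcal F(L,W)$ the class of \emph{learning operators}
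\[
\Psi_{NN}=\mathcal R\circ\Gamma\circ\mathcal E,
\]
where $\mathcal E:H_D\to\mathbb R^n$ and $\mathcal R:\mathbb R^{n'}\to L^2(\T^d;\mathbb R^d)$ are affine, and $\Gamma$ has depth at most $L$ and width at most $W$. There is no restriction on $n$, $n'$ or the weights. The encoder may thus use Fourier coefficients, principal components or any number of point sensors.

\subsection{Main results}

We make the following assumption throughout. The absolute constants $T_0\ge1$ and $\epsilon_0\le\frac12$ are fixed in Section \ref{sec:lower}.

\begin{assumption}\label{ass}
$\lambda_D>72$, \ $\nu T\le1$, \ $RT\ge T_0$ \ and \ $0<\epsilon\le\epsilon_0$.
\end{assumption}

The Reynolds number is $\mathrm{Re}=R/\nu$, so $RT=\mathrm{Re}$ at the viscous time $T=1/\nu$. Much later there is little to predict, because $\|\tb u(T)\|\le Re^{-\nu T}$. Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
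Let $d=2$ or $3$. There is a probability measure $\mathbb P$ on $B_{R,D}$ such that every $\Psi_{NN}\in\mathcal F(L,W)$ with
\begin{align}\label{mse}
\mathbb E_{\tb u_0\sim\mathbb P}\|\Psi_{NN}(\tb u_0)-\Psi_T(\tb u_0)\|^2\le\epsilon^2R^2
\end{align}
satisfies
\[
(L-1)\log(2W+1)\ \ge\ c\Big(RT+\log\frac1\epsilon\Big).
\]
The solutions starting from the support of $\mathbb P$ are smooth and satisfy $\|\omega(t)\|_{L^\infty}\le CR$ for all $t$.
\end{theorem}

The second result bounds the depth by the integral in the Beale-Kato-Majda criterion \cite{BKM}.

\begin{theorem}\label{thm:upper}
Let $d=2$ or $3$. Let $\mathcal B\subset B_{R,D}$ be a set of data whose solutions are smooth on $[0,T]$ and satisfy
\[
\sup_{t\le T}\|\omega(t)\|_{L^\infty}\le\Omega,\qquad\int_0^T\|\omega(t)\|_{L^\infty}\,dt\le K .
\]
Put $Z=2+D+(R+\Omega)/\nu+\log(1/\epsilon)$. Then some $\Psi_{NN}\in\mathcal F(L,W)$ satisfies $\sup_{\mathcal B}\|\Psi_{NN}-\Psi_T\|\le\epsilon R$, with
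\[
L\le C\Big(K+\log\frac1\epsilon\Big)\log^3Z,\qquad W\le Z^C .
\]
\end{theorem}

On the set of data whose vorticity stays below $CR$, the two theorems match up to logarithms in both dimensions. In 2D no hypothesis on the solutions is needed.

\begin{theorem}\label{thm:2D}
Let $d=2$ and $Z_0=2+D+\mathrm{Re}+\log(1/\epsilon)$, and let $b$ exceed a suitable absolute constant. Let $L_*$ be the least depth of a learning operator of width at most $Z_0^{\,b}$ whose error is at most $\epsilon R$ on all of $B_{R,D}$. Then
\[
\frac{c}{b\log Z_0}\Big(RT+\log\frac1\epsilon\Big)\ \le\ L_*\ \le\ C\Big(\mathrm{Re}\,\log(1+D\nu T)+\log\frac1\epsilon\Big)\log^3Z_0 .
\]
For fixed $D$ and $b$, the two sides differ by a factor $O(\log^4Z_0)$. If $T=1/\nu$, $\epsilon$ and $b$ are fixed, and $D$ grows at most polynomially in $\mathrm{Re}$, then $L_*=\mathrm{Re}^{1+o(1)}$ as $\mathrm{Re}\to\infty$.
\end{theorem}

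\begin{remark}
We do not close the logarithmic gap, and we have no upper bound on the whole ball $B_{R,D}$ in 3D. The measure $\mathbb P$ depends on the parameters and is chosen to be hard. We make no claim of hardness for uniformly sampled data.
\end{remark}

\section{Lower bound on the depth}\label{sec:lower}

The substitution $\tb u(x,t)=A\tilde{\tb u}(x,At)$ replaces $(R,\nu,T)$ by $(R/A,\nu/A,AT)$. It preserves $RT$, $\nu T$ and the class $\mathcal F(L,W)$, so we may take $R=20$. By enlarging $T_0$ we may assume that $T$ is large, and hence that $\nu\le1/T$ is small. Until Section \ref{sec:count} we work on $\T^2$.

\subsection{The Decaying Kolmogorov Flow}

The shear flow
\[
\tb U=a(t)(\sin3x_2,0),\qquad a(t)=e^{-9\nu t}\in[e^{-9},1],
\]
solves \eqref{NS} on $[0,T]$. Write $\omega=-3a\cos3x_2+\zeta$ and $\tb u=\tb U+\tb v[\zeta]$, where $\tb v[\zeta]=\nabla^\perp\Delta^{-1}\zeta$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The vorticity equation becomes
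\begin{align}\label{pert}
\partial_t\zeta=\nu\Delta\zeta+a\cL\zeta+\cN(\zeta),
\end{align}
where
\[
\cM=I+9\Delta^{-1},\qquad\cL=-\sin(3x_2)\,\partial_1\cM,\qquad\cN(\zeta)=-\tb v[\zeta]\cdot\nabla\zeta .
\]
Let $X$ be the closed real span in $L^2$ of the functions $\cos(k\cdot x)$ with $0\ne k\in2\mathbb Z\times3\mathbb Z$. By symmetry, \eqref{pert} preserves $X$. We have
\begin{align}\label{Lcos}
\cL\cos(k\cdot x)=\frac{k_1}2\Big(1-\frac9{|k|^2}\Big)\big(\cos(k\cdot x-3x_2)-\cos(k\cdot x+3x_2)\big).
\end{align}
Hence $\cL$ preserves the subspace $X_2$ where $|k_1|=2$ and the subspace $X_{\ge4}$ where $|k_1|\ge4$. It is bounded in every Sobolev norm on functions with bounded $k_1$.

Define the symmetric form $[f,g]=\langle\cM f,g\rangle$. Among the modes of $X$, the multiplier $1-9/|k|^2$ is negative only on $\cos2x_1$ and zero only on $\cos3x_2$. On all others it is at least $4/13$. For smooth $f,g\in X$,
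\begin{align}\label{ident}
[\cL f,g]=-[f,\cL g],\qquad[\cN(f),f]=0,\qquad[\Delta f,f]\le-9[f,f].
\end{align}
The first two identities follow by integration by parts, and the inequality follows from $(|k|^2-9)(1-9/|k|^2)\ge0$. Since $\cN(f)=-\operatorname{curl}\operatorname{div}(\tb v[f]\otimes\tb v[f])$ and $H^4\subset C^2$, we also have
\begin{align}\label{bilin}
|[\cN(f)-\cN(g),\phi]|\le C\|\phi\|_{H^4}\,\|\tb v[f-g]\|\,(\|f\|+\|g\|).
\end{align}

\begin{lemma}\label{lem:eig}
There are $\gamma\in(\frac12,1)$ and smooth $e_\pm\in X_2$ such that
\[
\cL e_\pm=\pm\gamma e_\pm,\qquad[e_\pm,e_\pm]=0,\qquad[e_+,e_-]=1,\qquad[\cos2x_1,e_-]\ne0.
\]
Put $\xi_\pm(f)=[f,e_\mp]$, and let $\xi_0(f)$ be the coefficient of $\cos3x_2$ in $f\in X$. Then $\xi_\pm(\cL f)=\pm\gamma\xi_\pm(f)$, and
\begin{align}\label{coer}
c\|f\|^2\le E(f):=[f,f]+(\xi_+(f)-\xi_-(f))^2+\xi_0(f)^2\le C\|f\|^2 .
\end{align}
\end{lemma}

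\begin{proof}
Let $\rho_n=1-9/(4+9n^2)$. Then $\rho_0=-\frac54$, $\rho_1=\frac4{13}$, and $\rho_1\le\rho_n<1$ for $n\neq0$. By \eqref{Lcos}, the function $e_+=\sum_{n\in\mathbb Z}\rho_n^{-1}d_n\cos(2x_1+3nx_2)$ satisfies $\cL e_+=\gamma e_+$ if
\begin{align}\label{rec}
\gamma\rho_n^{-1}d_n=d_{n+1}-d_{n-1}\qquad(n\in\mathbb Z).
\end{align}
For $\gamma\in[\frac12,1]$ and $n\ge1$, let $g_n>0$ be the continued fraction $g_n=1/(\gamma\rho_n^{-1}+g_{n+1})$. Its partial denominators are at least $\frac12$. So it converges uniformly in $\gamma$, and $g_n\le2$ and $g_ng_{n+1}\le\frac45$.

Put $d_0=1$, $d_n=-g_nd_{n-1}$ and $d_{-n}=(-1)^nd_n$ for $n\geq1$. This sequence decays exponentially and solves \eqref{rec} for $n\ne0$. At $n=0$ the equation reads $g_1=\frac25\gamma$. For $\gamma=\frac12$ we have $g_1\ge\frac8{29}>\frac15$, and for $\gamma=1$ we have $g_1\le\frac4{13}<\frac25$. Hence there is a root $\gamma\in(\frac12,1)$.

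Replacing $d_n$ by $(-1)^nd_n$ gives an eigenfunction $\tilde e$ with eigenvalue $-\gamma$. By \eqref{ident}, $[e_+,e_+]=[\tilde e,\tilde e]=0$. Therefore
\[
[e_+,\tilde e]=[e_+,\tilde e-e_+]=-4\pi^2\sum_{n\text{ odd}}\rho_n^{-1}d_n^2\ne0 .
\]
Take $e_-=\tilde e/[e_+,\tilde e]$. Then $[\cos2x_1,e_-]\neq0$ because $d_0\ne0$. The formula for $\xi_\pm(\cL f)$ follows from \eqref{ident}.

To prove \eqref{coer}, write $[f,g]=(f,g)_*-f_0g_0$. Here $(\cdot,\cdot)_*$ is the contribution of the modes $|k|>3$, and $f_0$ is a fixed multiple of the coefficient of $\cos2x_1$. The function $e=e_+-e_-$ has $[e,e]=-2$, so $\|e\|_*<|e_0|$. Let
\[
f'=f-\xi_+(f)e_+-\xi_-(f)e_--\xi_0(f)\cos3x_2 .
\]
Since $[f',e]=0$, we have $|f'_0|\le\|f'\|_*\|e\|_*/|e_0|$. Hence $[f',f']\ge c\|f'\|^2$. Finally, $E(f)=[f',f']+\xi_+^2+\xi_-^2+\xi_0^2$.
\end{proof}

\subsection{The Unstable Coordinate}

Viscosity couples $\xi_+$ to the other coordinates at order $\nu$, whereas we need exponential precision. A time-dependent coordinate removes the coupling exactly.

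\begin{lemma}\label{lem:adj}
There are smooth $\phi(t)\in X_2$ and $\mu(t)\in\mathbb R$ on $[0,T]$ such that
\[
\partial_t\phi+\nu\Delta\phi-a\cL\phi=\mu\phi,\qquad\|\phi-e_-\|+|\mu-\gamma a|\le C\nu,\qquad\|\phi\|_{H^4}\le C.
\]
\end{lemma}

\begin{proof}
In the variable $s=T-t$, solve $\partial_s\tilde\phi=\nu\Delta\tilde\phi-a\cL\tilde\phi$ with $\tilde\phi=e_-$ at $s=0$. While $\xi_-(\tilde\phi)>0$, put $\phi=\tilde\phi/\xi_-(\tilde\phi)$. It solves the stated equation with
\[
\mu=\partial_s\log\xi_-(\tilde\phi)=\gamma a+\nu[\phi,\Delta e_+].
\]
The difference $r=\phi-e_-$ vanishes at $s=0$, has $\xi_-(r)=\xi_0(r)=0$, and satisfies
\[
\partial_sr=\nu\Delta r-a\cL r-\gamma ar+\nu\big(\Delta e_--[\phi,\Delta e_+]\phi\big).
\]
Here $E(r)=[r,r]+\xi_+(r)^2$. While $\|r\|\le1$, \eqref{ident} gives
\[
\tfrac12\partial_sE(r)\le-\gamma aE(r)-\gamma a\,\xi_+(r)^2+C\nu\|r\| .
\]
By \eqref{coer} and continuity, $\|r\|\le C\nu$. In particular $|\mu-\gamma a|\le C\nu$, so $\xi_-(\tilde\phi)$ never vanishes and the bounds hold on $[0,T]$.

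Let $\phi_n$ be the coefficient of $\cos(2x_1+3nx_2)$ in $\phi$, and put $m_n=(1+n^2)^4$. Then
\[
\sum m_n\phi_n(\cL\phi)_n=\sum(m_n\rho_{n+1}-m_{n+1}\rho_n)\phi_n\phi_{n+1},
\]
and the factor in parentheses is $O((1+|n|)^7)$. Since $\mu\ge c$,
\[
\tfrac12\partial_s\sum m_n\phi_n^2\le-\mu\sum m_n\phi_n^2+C\sum(1+|n|)^7\phi_n^2\le-c\sum m_n\phi_n^2+C\|\phi\|^2 .
\]
This gives the $H^4$ bound.
\end{proof}

For small $\nu$ we have $\mu_0\le\mu\le3$, where $\mu_0=e^{-9}/4$. For a smooth solution $\zeta$ of \eqref{pert} in $X$, put
\[
\xi(t)=[\zeta(t),\phi(t)],\qquad\Lambda(t)=\exp\int_0^t\mu .
\]
By \eqref{ident} and Lemma \ref{lem:adj}, $\xi'=\mu\xi+[\cN(\zeta),\phi]$. That is,
\begin{align}\label{duh}
\frac{\xi(t)}{\Lambda(t)}=\xi(0)+\int_0^t\frac{[\cN(\zeta(s)),\phi(s)]}{\Lambda(s)}\,ds .
\end{align}
This one coordinate controls the whole perturbation.

\begin{lemma}\label{lem:control}
Let $m(t)=\|\zeta(0)\|+\sup_{[0,t]}|\xi|$. There is an absolute $c_1>0$ such that $m(t)\le c_1$ implies $\|\zeta(t)\|\le Cm(t)$.
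\end{lemma}

\begin{proof}
Let $Y(t)=\sup_{[0,t]}\|\zeta\|$. We bound each term of $E(\zeta)$. By \eqref{ident}, $[\zeta,\zeta]'\le-18\nu[\zeta,\zeta]$, so $[\zeta,\zeta]\le Cm^2$. Lemma \ref{lem:adj} gives $|\xi_+(\zeta)|\le m+C\nu Y$. By \eqref{bilin},
\[
\xi_-(\zeta)'=-\gamma a\,\xi_-(\zeta)+O(\nu Y+Y^2),
\]
so $|\xi_-(\zeta)|\le C(m+\nu Y+Y^2)$.

For $\xi_0$ we use the energy equality. Since $\|\omega\|^2-9\|\tb u\|^2=[\omega,\omega]=[\zeta,\zeta]$, the quantity $G=\|\tb u\|^2-\|\tb U\|^2$ satisfies $G'=-18\nu G-2\nu[\zeta,\zeta]$. Hence $|G|\le C(m+Y^2)$. On the other hand, $G=-\frac{4\pi^2}3a\,\xi_0(\zeta)+\|\tb v[\zeta]\|^2$. So $|\xi_0(\zeta)|\le C(m+Y^2)$.

Now \eqref{coer} gives $Y\le C(m+\nu Y+Y^2)$. Since $\nu$ is small and $Y(0)\le m(0)$, the lemma follows by continuity.
\end{proof}

\subsection{The Quadratic Response}

Let $S(t)$ be the solution operator of $\partial_th=\nu\Delta h+a\cL h$ on $X_{\ge4}$. On this space $\frac7{16}\|h\|^2\le[h,h]\le\|h\|^2$, so \eqref{ident} gives $\|S(t)\|\le2$. A perturbation $h\in X_{\ge4}$ has $[h,\phi]=0$. It reaches the unstable coordinate only at second order, through the quadratic form
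\[
Q(h)=\int_0^T\frac{[\cN(S(t)h),\phi(t)]}{\Lambda(t)}\,dt .
\]
By \eqref{bilin} the integrand is bounded by $Ce^{-\mu_0t}\|h\|^2$. We must rule out cancellation in this integral.

\begin{lemma}\label{lem:curv}
After possibly changing the signs of both $e_\pm$, there is a trigonometric polynomial $h_*\in X_{\ge4}$, independent of $\nu$ and $T$, with $\|h_*\|=1$ and $c\le Q(h_*)\le C$. Its frequencies satisfy $|k_1|\in\{4,6\}$ and $|k|^2\le72$.
\end{lemma}

\begin{proof}
On functions with $|k_1|\in\{4,6\}$, the operator $\cL$ is bounded and $\|e^{t\cL}\|\le2$. There we define the bounded quadratic form
\[
Q_\infty(h)=\int_0^\infty e^{-\gamma t}[\cN(e^{t\cL}h),e_-]\,dt .
\]
Fix $t$ and a trigonometric polynomial $h$, and let $T\to\infty$ with $\nu\le1/T$. Since $e^{t\cL}h$ is smooth, an energy estimate in the form $[\cdot,\cdot]$ gives $S(t)h\to e^{t\cL}h$ in $L^2$. Also $\Lambda(t)\to e^{\gamma t}$, and $\phi(t)\to e_-$ in $L^2$ while staying bounded in $H^4$. By \eqref{bilin} and dominated convergence, $Q(h)\to Q_\infty(h)$. It is therefore enough to find $h_*$ with $Q_\infty(h_*)>0$.

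Differentiating $Q_\infty(e^{s\cL}h)$ at $s=0$ gives, in terms of the associated bilinear form,
\begin{align}\label{sylv}
\gamma Q_\infty(h,h)-2Q_\infty(h,\cL h)=[\cN(h),e_-].
\end{align}
For $h=\cos(4x_1+3x_2)+\cos(6x_1+3x_2)$ we compute
\begin{align}\label{triad}
\cN(h)=-\tfrac4{75}\big(\cos2x_1-\cos(10x_1+6x_2)\big).
\end{align}
The right side of \eqref{sylv} is then $-\frac4{75}[\cos2x_1,e_-]\ne0$. So $Q_\infty(h_*)\ne0$ for some unit vector $h_*\in\operatorname{span}\{h,\cL h\}$. Its frequencies are as stated, by \eqref{Lcos}. Changing the signs of $e_\pm$ changes the signs of $\phi$, $Q$ and $Q_\infty$.
\end{proof}

\subsection{Two Parabolas of Initial Data}

Put $\kappa=\mu_0/12$ and $g=\cos2x_1/[\cos2x_1,\phi(0)]$. By Lemmas \ref{lem:eig} and \ref{lem:adj}, $\|g\|\le C$. Given $\theta\in(0,1)$, define $\eta$ by
\begin{align}\label{eta}
\eta^{2+\kappa}\Lambda(T)=\theta .
\end{align}
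Note that $\eta\le\theta^{1/3}$. Consider the initial perturbations
\[
\zeta_\pm(z)=\eta z\,h_*+\big(\pm\eta^{2+\kappa}-\eta^2z^2Q(h_*)\big)g,\qquad z\in[-1,1].
\]

\begin{lemma}\label{lem:split}
There is an absolute $\theta_0>0$ such that, for $\theta\le\theta_0$ and $|z|\le1$, the solution of \eqref{pert} starting from $\zeta_\pm(z)$ satisfies $\pm\xi(T)\ge\theta/2$.
\end{lemma}

\begin{proof}
Write $h=\eta zh_*$ and $q=\pm\eta^{2+\kappa}$, so that $\xi(0)=q-Q(h)$. Let $t_1=\min\{T,\frac16\log\frac1\eta\}$. Then $\Lambda(t_1)\le e^{3t_1}\le\eta^{-1/2}$.

We first consider $t\le t_1$. As long as $|\xi|\le\eta$, Lemma \ref{lem:control} gives $\|\zeta\|\le C\eta$, and then \eqref{duh} gives $|\xi|\le C\eta^{3/2}$. By continuity both bounds hold on $[0,t_1]$.

Put $\tb h=\tb v[S(t)h]$ and $\tb r=\tb u-\tb U-\tb h$. Then $\|\tb r(0)\|\le C\eta^2$, and for some pressure $p'$,
\[
\partial_t\tb r+\tb u\cdot\nabla\tb r+\tb r\cdot\nabla(\tb U+\tb h)+\nabla p'=\nu\Delta\tb r-\tb h\cdot\nabla\tb h .
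\]
We know that $\|\nabla\tb h\|+\|\nabla\tb r\|\le C\eta$. The frequencies of $\tb h$ lie on four lines, on which $\sum|k|^{-2}<\infty$. Thus $\|\tb h\|_{L^\infty}\le C\eta$ and $\|\tb h\cdot\nabla\tb h\|\le C\eta^2$. Ladyzhenskaya's inequality gives
\[
|\langle\tb r\cdot\nabla\tb h,\tb r\rangle|\le C\|\nabla\tb h\|\,\|\nabla\tb r\|\,\|\tb r\|\le C\eta^2\|\tb r\| .
\]
Hence $\|\tb r\|'\le3\|\tb r\|+C\eta^2$, and $\|\tb r\|\le C\eta^{3/2}$ on $[0,t_1]$.

By \eqref{bilin}, replacing $\zeta(s)$ by $S(s)h$ in \eqref{duh} at $t=t_1$ costs at most $C\eta^{5/2}$. If $t_1<T$, the part of $Q(h)$ coming from $[t_1,T]$ is at most $C\eta^2e^{-\mu_0t_1}=C\eta^{2+2\kappa}$ in absolute value. Since $2\kappa\le\frac12$, we obtain
\[
|\xi(t_1)/\Lambda(t_1)-q|\le C\eta^{2+2\kappa}=C\eta^\kappa|q| .
\]
This proves the lemma if $t_1=T$.

Otherwise, let $t\geq t_1$. As long as $|\xi|\le2|q|\Lambda$ on $[t_1,t]$, we have $m(t)\le C\eta+2|q|\Lambda(t)\le C\eta+2\theta$. So Lemma \ref{lem:control} gives $\|\zeta\|\le C(\eta+|q|\Lambda)$. By \eqref{duh} and $\int_0^T\Lambda\le\Lambda(T)/\mu_0$,
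\[
\Big|\frac{\xi(t)}{\Lambda(t)}-q\Big|\le C\eta^\kappa|q|+C\int_{t_1}^t\Big(\frac{\eta^2}\Lambda+q^2\Lambda\Big)ds\le C(\eta^\kappa+\theta)|q|\le\frac{|q|}2
\]
if $\theta_0$ is small. By continuity this holds up to $t=T$, where $q\Lambda(T)=\pm\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:count}

Let $\tb u_\pm(z)=\tb U(0)+\tb v[\zeta_\pm(z)]$. In 3D we extend these fields independently of $x_3$, with zero third component. Their Leray-Hopf solutions are then the smooth planar ones. The data lie in $B_{20,D}$, because $\lambda_D>72$ and $\|\tb U(0)\|<12$. Their vorticity is bounded by $C$, and this persists by the maximum principle. Let $\mathbb P$ be the law of $\tb u_\pm(z)$ when the sign and $z\in[-1,1]$ are independent and uniform.

Define $\ell(\tb u)=-\langle\tb u,\nabla^\perp\cM\phi(T)\rangle$. In 3D we apply this to the $x_3$-average of the first two components. Then $\|\ell\|\le C$, and $\ell(\Psi_T(\tb u_\pm(z)))=\xi(T)$ because $\cM\cos3x_2=0$. The function $F=\ell\circ\Psi_{NN}$ is a scalar ReLU network on $H_D$, of depth at most $L$ and width at most $W$.

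Call a datum \emph{bad} if $|F-\ell\circ\Psi_T|\ge\theta/4$ there. Choose $\theta=C_2\epsilon$ with a large absolute $C_2$, and require $\epsilon_0\le\theta_0/C_2$. By \eqref{mse} and Chebyshev's inequality, the bad data have probability at most $\frac1{16}$. So the bad values of $z$ on the two arcs have total length at most $\frac14$. At all other data, Lemma \ref{lem:split} gives
\begin{align}\label{sign}
\pm F(\tb u_\pm(z))\ge\theta/4 .
\end{align}

Along the arc $\tb u_+(z)$, the input is a polynomial of degree at most 2 in $z$. Consider an interval on which each preactivation in the first $l$ layers has a constant sign, possibly zero. On it, the preactivations of layer $l+1$ are again polynomials of degree at most 2. Those that do not vanish identically have at most $2W$ zeros in total. By induction, $[-1,1]$ consists of finitely many points and at most
\[
n=(2W+1)^{L-1}
\]
open intervals on which all preactivations have constant signs. Also, if two inputs produce the same signs, then $F$ is affine on the segment joining them, again by induction on the layers.

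Let $\delta=(2\eta^\kappa/Q(h_*))^{1/2}$. The definition of the arcs gives
\[
\tb u_-(z)=\tfrac12\big(\tb u_+(z-\delta)+\tb u_+(z+\delta)\big).
\]
Suppose $[z-\delta,z+\delta]$ lies in one of the open intervals. Then $F(\tb u_-(z))$ is the mean of the two values $F(\tb u_+(z\pm\delta))$. By \eqref{sign}, one of these three data is bad. The set of such $z$ therefore has length at most $\frac12$. It also has length at least $2-2\delta n$. Thus $n\ge3/(4\delta)$. By Lemma \ref{lem:curv} and \eqref{eta},
\[
(L-1)\log(2W+1)\ge\frac\kappa2\log\frac1\eta-C\ge\frac{\kappa}{2(2+\kappa)}\Big(\mu_0T+\log\frac1{C_2\epsilon}\Big)-C .
\]
Enlarging $T_0$ absorbs the additive constants. \qed

\begin{remark}
The proof allows skip connections and any continuous piecewise affine activation with finitely many pieces. It never divides by $\nu$, so it also covers smooth solutions of the 2D Euler equations for all $T\ge T_0/R$.

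For other activations, note that $\|\tb u_+(z)-\tb u_-(z)\|\le C\theta/\Lambda(T)$. By \eqref{sign}, any map satisfying \eqref{mse} has Lipschitz constant at least $e^{cRT}$. Hence $(L+2)\log B\ge cRT$ if the activation is 1-Lipschitz and all affine maps, including $\mathcal E$ and $\mathcal R$, are $B$-Lipschitz. Smooth activations with unrestricted weights are not covered.
\end{remark}

\section{Learning operators of nearly optimal depth}\label{sec:upper}

In this section we prove Theorems \ref{thm:upper} and \ref{thm:2D}. For the first, we rescale so that $\nu=1$. Then $T\le1$ and $1\le R\le Z$, and it is enough to reach absolute error $\epsilon$. We may assume $K\le\Omega T\le Z$. We may also enlarge $Z$ beyond any given absolute constant.

\subsection{Iteration on the Whole Time Interval}

Let $P$ be the orthogonal projection onto the fields in $H$ with frequencies $|k|\le N:=Z^7$. Since $\lambda_D\le CZ$, we have $H_D\subset PH$. Put $\tb u^0=0$, and define $\tb u^{j+1}(t)\in PH$ by the linear equation
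\begin{align}\label{oseen}
\partial_t\tb u^{j+1}+P(\tb u^j\cdot\nabla\tb u^{j+1})=\Delta\tb u^{j+1},\qquad\tb u^{j+1}(0)=\tb u_0 .
\end{align}
By the energy identity its propagators are contractions. In particular $\|\tb u^j(t)\|\le R$.

\begin{lemma}\label{lem:oseen}
There is an integer $J\le C(K+\log\frac1\epsilon)\log Z$ such that $\|\tb u^J(T)-\tb u(T)\|\le\epsilon/2$ for every $\tb u_0\in\mathcal B$.
\end{lemma}

\begin{proof}
We use the estimate of Foias and Temam \cite[Lemma 2.1]{FT}. For $d=2,3$ and $G=e^{\tau|\nabla|}$, it states that
\[
|\langle G(\tb u\cdot\nabla\tb u),G\Delta\tb u\rangle|\le C\|G\nabla\tb u\|^{3/2}\|G\Delta\tb u\|^{3/2},
\]
with $C$ independent of $\tau\ge0$. As in \cite{FT}, it implies that $Y(t)=1+\|e^{(\tau_0+t)|\nabla|}\nabla\tb u(t_0+t)\|^2$ obeys $Y'\le CY^3$. Hence $Y(t)\le2Y(0)$ for $t\le cY(0)^{-2}$.

We have $\|\nabla\tb u\|=\|\omega\|\le CZ$ on $[0,T]$. Apply the bound first with $t_0=0$, $\tau_0=\lambda_D^{-1/2}$, and then with $t_0>0$, $\tau_0=0$. This gives $\|e^{cZ^{-4}|\nabla|}\nabla\tb u(t)\|\le CZ$ on $[0,T]$. By Cauchy-Schwarz, for large $Z$,
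\begin{align}\label{tail}
\sum_{|k|>N}|k|\,|\hat{\tb u}(k,t)|\le e^{-2Z^2}.
\end{align}
So $\bar{\tb u}=P\tb u$ satisfies $\partial_t\bar{\tb u}+P(\bar{\tb u}\cdot\nabla\bar{\tb u})=\Delta\bar{\tb u}+\tb f$ with $\|\tb f\|\le e^{-Z^2}$.

Each Littlewood-Paley block of $\nabla\tb u$ is bounded pointwise by $C\|\omega\|_{L^\infty}$. Only $O(\log Z)$ blocks are not controlled by \eqref{tail}. Therefore
\[
\int_0^T\|\nabla\bar{\tb u}\|_{L^\infty}\,dt\le K':=C(1+K)\log Z .
\]
The errors $\tb e^j=\tb u^j-\bar{\tb u}$ satisfy
\[
\partial_t\tb e^{j+1}+P(\tb u^j\cdot\nabla\tb e^{j+1})+P(\tb e^j\cdot\nabla\bar{\tb u})=\Delta\tb e^{j+1}-\tb f,\qquad\tb e^{j+1}(0)=0.
\]
The transport term drops out of the energy estimate, so
\[
\|\tb e^{j+1}(t)\|\le\int_0^t\|\nabla\bar{\tb u}\|_{L^\infty}\|\tb e^j\|\,ds+e^{-Z^2}.
\]
Since $\|\tb e^0\|\le R$, iteration gives $\|\tb e^J(T)\|\le R(K')^J/J!+e^{K'-Z^2}$. For $J=\lceil e^2K'+\log(4Z/\epsilon)\rceil$, the first term is at most $Re^{-J}\le\epsilon/4$. The second term and $\|\tb u(T)-\bar{\tb u}(T)\|$ add up to at most $\epsilon/4$, because $K'\le CZ\log Z$ and $\log\frac1\epsilon\le Z$.
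\end{proof}

\subsection{Overlapping Multiplications}

Fix a number $L_0$ of hidden layers, and take the $D$ coefficients of $\tb u_0$ as inputs. For now we allow skip connections. A function is \emph{available at layer $l$} if it is an affine combination of the inputs and of the neurons in the first $l$ layers. Any such function may be fed to a neuron in a later layer.

We say that $f:\mathcal B\to\mathbb R$ has \emph{delay} $\tau\in\{0,1,2,\dots\}$ if, for each $l$ with $\tau\le l\le L_0$, some function $f_l$ available at layer $l$ satisfies
\[
\sup_{\mathcal B}|f-f_l|\le2^{\tau-l}.
\]
Thus, after layer $\tau$, each layer supplies one more binary digit of $f$. Constants and inputs have delay 0, and a function of delay $\tau$ also has every larger delay.

\begin{lemma}\label{lem:online}
Let $M\ge L_0+2$. Suppose that $F$ differs on $\mathcal B$ by at most $2^{-L_0}$ from a sum of at most $M$ products $fg$. Suppose that each factor has delay $\tau$ and is bounded by $M$. After adding at most $CM^3$ neurons to each layer, $F$ has delay $\tau+\lceil C\log M\rceil$.
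\end{lemma}

\begin{proof}
Let $\chi(t)=2\sigma(t)-4\sigma(t-\frac12)$, and let $\chi_s$ be its $s$-th iterate. Yarotsky \cite[proof of Proposition 2]{Yar} shows that
\[
\Big|t^2-t+\sum_{s=1}^n4^{-s}\chi_s(t)\Big|\le4^{-n-1}\qquad(0\le t\le1,\ n\ge0).
\]
For $x,y\in[-1,1]$ we have $xy=(2t_+-1)^2-(2t_--1)^2$, where $t_\pm=(2+x\pm y)/4$. So there is a network with four neurons per layer which, for every $n\ge0$, makes $xy$ available to within $2\cdot4^{-n}$ after $n$ layers.

Consider one product $fg$. Put $f^{(0)}=f_\tau$ and $f^{(i)}=f_{\tau+i}-f_{\tau+i-1}$, and define $g^{(j)}$ in the same way. Then $f^{(i)}$ is available at layer $\tau+i$, and $|f^{(i)}|\le2M2^{-i}$. For each pair $i,j\le L_0-\tau$, attach a rescaled copy of the multiplication network to $(f^{(i)},g^{(j)})$, starting after layer $\tau+\max(i,j)$.

At layer $\tau+n$, each product $f^{(i)}g^{(j)}$ with $i,j\le n$ is then available with error at most
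\[
8M^2\,2^{-i-j}\,4^{-(n-\max(i,j))}\le8M^22^{-n}.
\]
There are $(n+1)^2\le M^2$ of these products. Their sum is $f_{\tau+n}g_{\tau+n}$, which is within $3M2^{-n}$ of $fg$. Summing over the products $fg$, we find that $F$ is available at layer $\tau+n$ to within $CM^52^{-n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Assume $L_0\le Z^2$, which we check at the end. By a \emph{round} we mean a simultaneous application of Lemma \ref{lem:online}, with $M=Z^C$, to at most $Z^C$ functions. A round adds $C\log Z$ to the delay. For example, a product of two matrices whose dimensions and entries are at most $Z^C$ takes one round. We show that one step of \eqref{oseen} takes $O(\log Z)$ rounds.

Identify $PH$ with $\mathbb R^m$ through the basis $\tb w_k$, so that $m\le Z^C$. Then \eqref{oseen} reads
\[
(y^{j+1})'=\big(\mathsf A_0+\mathsf A_1(y^j)\big)y^{j+1},\qquad y^{j+1}(0)=y_0,
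\]
where $\mathsf A_1$ is linear and $\|\mathsf A_0\|+\|\mathsf A_1\|\le Z^C$. Divide $[0,T]$ into $n_T\le Z^C$ intervals of equal length $h$, with $h(\|\mathsf A_0\|+2R\|\mathsf A_1\|)\le\frac14$. Put $y^j_i(s)=y^j(ih+hs)$ for $0\le s\le1$.

For a vector-valued power series $v=\sum v_ns^n$, let $|v|_\rho=\sum\rho^n|v_n|$. We claim that each $y^j_i$ is a power series with $|y^j_i|_2\le2R$. This is clear for $j=0$. If it holds for $j$, the operator
\[
(V_iv)(s)=h\int_0^s\big(\mathsf A_0+\mathsf A_1(y^j_i(s'))\big)v(s')\,ds'
\]
has norm at most $\frac12$ for both $|\cdot|_1$ and $|\cdot|_2$. Since $y_i^{j+1}=(I-V_i)^{-1}y^{j+1}(ih)$ and $|y^{j+1}(ih)|\le R$, the claim holds for $j+1$.

Let $n_*$ be the least power of two with $n_*\ge L_0+2$. Suppose the first $n_*$ coefficients of all the $y^j_i$ have a common delay. We compute the following quantities in turn, for all $i$ at once.
\begin{enumerate}
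\item Let $\tilde V_i$ be the matrix of $V_i$ acting on series modulo $s^{n_*}$. Its entries are affine in the given coefficients, so it takes one round.
\item Since $V_i$ raises the order of vanishing at $s=0$, we have $\tilde V_i^{n_*}=0$ and
\[
G_i:=(I-\tilde V_i)^{-1}=(I+\tilde V_i)(I+\tilde V_i^2)(I+\tilde V_i^4)\cdots(I+\tilde V_i^{n_*/2}).
\]
All powers, factors and partial products have norm at most 2 for $|\cdot|_1$, so their entries are bounded by 2. This takes $O(\log n_*)$ rounds.
\item Let $\Phi_i$ be the exact propagator of \eqref{oseen} from time $ih$ to time $(i+1)h$. It is the sum of the blocks in the first block column of $(I-V_i)^{-1}$. The block of degree $n$ has norm at most $2^{1-n}$. Hence the corresponding finite sum for $G_i$ gives $\Phi_i$ to within $2^{2-n_*}\le2^{-L_0}$. This takes one round.
\item We form all products of at most $2,4,8,\dots$ consecutive matrices $\Phi_i$. They are contractions, so their entries are bounded by 1. This takes $O(\log n_T)$ rounds.
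\item One round gives $y^{j+1}(ih)=\Phi_{i-1}\cdots\Phi_0y_0$ for all $i\le n_T$. One more round applies $G_i$ and gives the first $n_*$ coefficients of $y_i^{j+1}$.
\end{enumerate}

After $J$ steps, each coordinate of $y^J(T)$ has delay at most $C_3J\log^2Z$, where $C_3$ is absolute. Choose
\[
L_0=\big\lceil C_3J\log^2Z+\log_2(2m/\epsilon)\big\rceil\le C\Big(K+\log\frac1\epsilon\Big)\log^3Z .
\]
The right side is at most $CZ\log^3Z\le Z^2$, as we assumed. At layer $L_0$ the vector $y^J(T)$ is available with Euclidean error at most $\epsilon/2$. We decode it in the basis $\tb w_k$. By Lemma \ref{lem:oseen}, the total error is at most $\epsilon$.

The network has at most $Z^C$ neurons. To remove the skip connections, we carry every input and neuron through the later layers using $x=\sigma(x)-\sigma(-x)$. The result has depth $L_0+1$ and width at most $Z^C$. \qed

\subsection{Proof of Theorem \ref{thm:2D}}

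We return to general $\nu$. In 2D we have $\lambda_D\le CD$, so $\|\omega(0)\|_{L^\infty}\le C\sqrt{D\lambda_D}\,R\le CDR$. This bound persists by the maximum principle. Since $\|\omega(t)\|$ is nonincreasing, the energy equality gives $\|\omega(t)\|^2\le R^2/(2\nu t)$.

Nash's argument \cite{Nash} applies to advection-diffusion by a divergence-free field, with a constant independent of that field. For $\nu t\le1$ it gives $\|\omega(2t)\|_{L^\infty}\le C(\nu t)^{-1/2}\|\omega(t)\|$. Together these bounds yield
\[
\|\omega(t)\|_{L^\infty}\le CR\min\Big\{D,\frac1{\nu t}\Big\}\le\frac{CDR}{1+D\nu t}\qquad(0<t\le T).
\]
So Theorem \ref{thm:upper} applies to $\mathcal B=B_{R,D}$, with $\Omega=CDR$, $K=C\,\mathrm{Re}\log(1+D\nu T)$ and $Z\le CZ_0^2$. This proves the upper bound on $L_*$.

A uniform error of at most $\epsilon R$ implies \eqref{mse}, so Theorem \ref{thm:lower} gives the lower bound. The last two assertions follow from these bounds and the inequality $\mathrm{Re}\log(1+D\nu T)\le DRT$. \qed

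\begin{thebibliography}{CNPW20}

\bibitem[Arn66]{Arn} V. I. Arnold. On an a priori estimate in the theory of hydrodynamical stability. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.} (1966), no. 5.

\bibitem[BKM84]{BKM} J. T. Beale, T. Kato and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. \emph{Comm. Math. Phys.} 94 (1984).

\bibitem[CNPW20]{CNPW} V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. \emph{ICLR} (2020).

\bibitem[Dan17]{Dan} A. Daniely. Depth separation for neural networks. arXiv:1702.08489.

\bibitem[FT89]{FT} C. Foias and R. Temam. Gevrey class regularity for the solutions of the Navier-Stokes equations. \emph{J. Funct. Anal.} 87 (1989).

\bibitem[KLM21]{KLM} N. Kovachki, S. Lanthaler and S. Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.} 22 (2021).

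\bibitem[KM26]{KM} N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.

\bibitem[KS73]{KS} P. M. Kogge and H. S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. \emph{IEEE Trans. Comput.} C-22 (1973).

\bibitem[Lan23]{Lan} S. Lanthaler. Operator learning with PCA-Net: upper and lower complexity bounds. arXiv:2303.16317.

\bibitem[LRS82]{LRS} E. Lelarasmee, A. E. Ruehli and A. L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. \emph{IEEE Trans. Comput.-Aided Des.} 1 (1982).

\bibitem[LS23]{LS} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

\bibitem[LZ22]{LZ} Z. Lin and C. Zeng. Instability, index theorem, and exponential trichotomy for linear Hamiltonian PDEs. \emph{Mem. Amer. Math. Soc.} 275 (2022).

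\bibitem[MS61]{MS} L. D. Meshalkin and Ya. G. Sinai. Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid. \emph{J. Appl. Math. Mech.} 25 (1961).

\bibitem[Nas58]{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} 80 (1958).

\bibitem[RRS16]{RRS} J. C. Robinson, J. L. Rodrigo and W. Sadowski. \emph{The Three-Dimensional Navier-Stokes Equations}. Cambridge University Press, 2016.

\bibitem[Saf26]{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

\bibitem[Sch26]{Sch} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.

\bibitem[SS17]{SS} I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. \emph{ICML} (2017).

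\bibitem[TE77]{TE} K. S. Trivedi and M. D. Ercegovac. On-line algorithms for division and multiplication. \emph{IEEE Trans. Comput.} C-26 (1977).

\bibitem[Tel16]{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT} (2016).

\bibitem[WY23]{WY} D. Wang and C. Yu. Learning operators for identifying weak solutions to the Navier-Stokes equations. arXiv:2306.10685.

\bibitem[Yar17]{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).

\end{thebibliography}
\end{document}
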